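\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rn}{rn}
\DeclareMathOperator{\diag}{diag}

\title{Function-Space MCMC for Bayesian Neural Networks\\ of Linear Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The preconditioned Crank--Nicolson (pCN) algorithm suits very wide Bayesian neural networks because their reparametrised posterior approaches the Gaussian prior. We prove that it remains efficient at much smaller widths, where posterior and prior can be asymptotically singular. Let $n$ be the sample size and $\kappa$ the largest eigenvalue of the infinite-width kernel matrices that enter the hidden layers. For smooth activations, any fixed depth and arbitrary bounded labels, we show that a width $d\ge C\kappa n$ suffices. The posterior then satisfies a Poincar\'e inequality with nearly the Gaussian constant, up to an exponentially small remainder, and pCN started from the prior mixes in $O((1+\kappa n^2/d)^3)$ steps. The same holds for merely Lipschitz activations, with a higher power of $\kappa$ in the width condition when there are several hidden layers. For centred activations and well-spread inputs $\kappa$ is bounded, so deep nonlinear networks can be sampled in polynomial time at a width proportional to the sample size. The order $\kappa n$ is optimal: at every depth there are networks of width $\kappa n$ on which pCN needs at least $cn^{-2}e^{n/(2\kappa)}$ steps, whatever the stepsize.
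\end{abstract}

\section{Introduction}

A Bayesian neural network (BNN) quantifies uncertainty through the posterior distribution of its weights. This distribution is high-dimensional and not log-concave, and it is rarely known whether a Markov chain Monte Carlo (MCMC) algorithm explores it in a reasonable time. Width simplifies the picture. With the data held fixed, the prior on functions converges to the neural network Gaussian process (NNGP) as the width $d$ grows \citep{Neal}, and a reparametrisation of the readout weights makes the posterior converge to the prior \citep{Hron}. On this basis \citet{PFP} proposed to sample wide BNNs with the pCN algorithm \citep{Cotter}, and showed that its acceptance probability tends to one. They asked what can be said about its mixing time. They also reported that the benefits of width appear far from the NNGP regime.

Both points concern how $d$ must compare with the sample size $n$. Much of the statistical theory of finite BNNs studies the proportional regime $d\asymp n$ \citep{LiSompolinsky,Pacelli}, and checks its predictions against MCMC runs whose reliability is assessed empirically \citep{Baglioni}. Existing guarantees do not cover deep networks in this regime. The general spectral gap of pCN \citep{HSV} is independent of the dimension but may be exponentially small in $n$ \citep{BMNW}, and the explicit pCN bounds of \citet{ALPW24} assume a log-concave likelihood. \citet{McDonaldBarron} treat one hidden layer with a fixed readout and a different prior and scaling. The closest work is that of \citet{TJB}, on classification with bounded smooth activations. For one hidden layer they prove a logarithmic Sobolev inequality when $d\gg n^2$, improved to $d\gg n$ for orthonormal inputs. For deeper networks they prove one on a set of large posterior mass when $d\gg n^3$, and a global Poincar\'e inequality for fixed data.

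\subsection{Our contributions}

We determine the order of the width that guarantees rapid mixing of pCN. For smooth activations it is $\kappa n$ at every fixed depth, where $\kappa$ is the largest eigenvalue of the NNGP kernel matrices entering the hidden layers.

Above this width the posterior of the hidden weights satisfies a Poincar\'e inequality with constant $1+O(\kappa n/d)$. With two or more hidden layers the inequality has an exponentially small remainder (Theorem~\ref{thm:PI}). As a consequence, pCN started from the prior mixes in polynomial time, with no annealing and no preliminary optimisation (Theorem~\ref{thm:mix}). At width $\kappa n$ it can be exponentially slow (Theorem~\ref{thm:lower}). The labels need not come from the model, and the likelihood may be Gaussian or logistic.

For smooth activations and arbitrary bounded data, our condition holds once $d\ge Cn^2$. For well-spread inputs it holds once $d\ge Cn$, with no logarithmic factor, provided that the activations below the last hidden layer are centred and carry no bias. In this second case the activations may have kinks, as ReLU does. To our knowledge this is the first polynomial mixing bound for deep nonlinear BNNs in the proportional regime.

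The main new tool is a variance inequality for a layer of exchangeable neurons (Theorem~\ref{thm:layer}). It involves no second derivative of the activation, and it allows us to integrate out the layers one after another.

\subsection{Organization of the paper}

Section~\ref{sec:method} describes the model and states the two main theorems. Section~\ref{sec:decomp} presents the results on a single layer from which they follow. Section~\ref{sec:examples} gives examples and the lower bound, and Section~\ref{sec:discussion} discusses limitations. Appendix~\ref{app:proofs} contains the proofs, and Appendix~\ref{app:facts} lists the standard facts that they use.

\section{Method}\label{sec:method}

\subsection{Notations and preliminaries}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm and $\circ$ for the entrywise product. The symbols $\|f\|_q$ and $\sd(f)$ denote the $L^q$ norm and the standard deviation under the measure being discussed. The standard Gaussian measure in any dimension is $\gamma$.

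Let $X\in\R^{n\times m}$ have rows $x_1,\dots,x_n$. The network has $L$ hidden layers of width $d$, with activations $\psi_l$ and bias scales $b_l$. Its features are $\Psi_0=X$ and
\[
\Psi_l=F_l(\Psi_{l-1},W_l),\qquad
F_l(\Psi,W)=\big(d^{-1/2}\psi_l(\Psi W),\ b_l\one\big)\in\R^{n\times(d+1)} .
\]
Here $W_1\in\R^{m\times d}$, and $W_l\in\R^{(d+1)\times d}$ for $l\ge2$. The vector of outputs is $\Psi_La$, with $a\in\R^{d+1}$. Weight scales are absorbed in $X$ and the $\psi_l$, and a first-layer bias is a column of $X$. Under the prior, $W=(W_1,\dots,W_L)$ and $a$ have independent standard Gaussian entries. The likelihood is proportional to $e^{-\Phi(\Psi_La)}$, where $\Phi(v)=\sum_i\Phi_i(v_i)$.

The posterior of the hidden weights is
\begin{equation}\label{eq:post}
\pi(dW)=Z^{-1}e^{\ell(W)}\gamma(dW),\qquad \ell(W)=U_L(\Psi_L),\qquad
U_L(\Psi)=\log\int e^{-\Phi(\Psi a)}\gamma(da).
\end{equation}
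For the Gaussian likelihood $\Phi(v)=|y-v|^2/(2\sigma^2)$ we have
\begin{equation}\label{eq:gauss}
U_L(\Psi)=-\tfrac12y^\top(\sigma^2I+\Psi\Psi^\top)^{-1}y-\tfrac12\log\det(I+\sigma^{-2}\Psi\Psi^\top).
\end{equation}
In that case $a$ is Gaussian given $W$, and the reparametrisation of \citet{Hron} standardises it. The \emph{reparametrised posterior} is therefore $\pi\otimes\gamma$.

The NNGP kernel matrices are $K_0=XX^\top$ and
\[
K_l=\E[\psi_l(z)\psi_l(z)^\top]+b_l^2\one\one^\top,\qquad z\sim\mathcal N(0,K_{l-1}).
\]
We fix $B\ge1$ and make three assumptions.
\begin{itemize}
\item[(A1)] $|x_i|\le B$, $0\le b_l\le B$, $|\psi_l(0)|\le B$, and each $\psi_l$ is $B$-Lipschitz.
\item[(A2)] Each $\Phi_i$ is nonnegative and smooth, with bounded derivatives of every order at least two. Moreover $0\le\Phi_i''\le B$ and $\Phi(0)\le Bn$.
\item[(A3)] One of the following holds:
\begin{itemize}
\item[(S)] $\psi_l'$ is $B$-Lipschitz for $2\le l\le L$;
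\item[(N)] $(K_l)_{ii}\ge B^{-2}$ for $1\le l<L$ and all $i$.
\end{itemize}
\end{itemize}
Assumption (A2) covers binary logistic classification, and Gaussian regression with fixed $\sigma$ and $|y|^2=O(n)$. Alternative (N) asks for no smoothness, and (S) is vacuous when $L=1$. Put $\omega=1$ under (S) and $\omega=\sqrt\kappa$ otherwise, where
\[
\kappa=\max\{1,\|K_0\|,\dots,\|K_{L-1}\|\}.
\]
The last kernel $K_L$ does not enter $\kappa$. The small parameter of the paper is
\[
\eps=\frac{\kappa\,\omega^{L-1}\,n}{d}.
\]
The positive constants $C$, $c$ and $\eps_0$ depend only on $B$ and $L$. The values of $C$ and $c$ may change from line to line.

\subsection{Function-space MCMC}

From the state $W$, the pCN algorithm with stepsize $\beta\in(0,1]$ proposes
\[
W'=\sqrt{1-\beta^2}\,W+\beta\xi,\qquad \xi\sim\gamma,
\]
and accepts with probability $\min\{1,e^{\ell(W')-\ell(W)}\}$. Its transition kernel $P$ is reversible with respect to $\pi$. For the Gaussian likelihood, one step costs a forward pass and an $n\times n$ Cholesky factorisation.

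Our first theorem describes the geometry of the target.

\begin{theorem}\label{thm:PI}
Assume (A1)--(A3) and $\eps\le\eps_0$. Then every bounded Lipschitz function $f$ satisfies
\begin{equation}\label{eq:PI}
\sd_\pi(f)\le(1+C\eps)\,\|\nabla f\|_{L^2(\pi)}+e^{-cd/\kappa}\|f\|_\infty .
\end{equation}
The same inequality holds for $\pi\otimes\gamma$. It holds for the posterior of the original weights $(W,a)$ with $1+C\sqrt\eps$ in place of $1+C\eps$. If $L=1$, the last term can be omitted in all three cases.
\end{theorem}

The proof is in Appendix~\ref{app:PI}, and its outline is as follows. As a function of $\Psi_L$, the log-likelihood $U_L$ has gradient and Hessian of order $n$. A unit change in $W_L$ moves $\Psi_L$ by $O(\sqrt{\kappa/d})$, so the neurons of the last layer interact with strength $\kappa n/d$. This gives a Poincar\'e inequality for that layer given the others. Integrating the layer out produces a function of $\Psi_{L-1}$ with bounds of the same kind, and the argument repeats. The estimates fail only on a set of prior probability $e^{-cd/\kappa}$, which the likelihood can amplify by at most $e^{Cn}$.

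The remainder in \eqref{eq:PI} is small enough to allow a start from the prior.

\begin{theorem}\label{thm:mix}
Assume (A1)--(A3) and $\eps\le\eps_0$. Let $\delta,\beta\in[e^{-cd/\kappa},1]$, and put
\[
\Lambda^2=\frac{\kappa n^2}{d},\qquad R=1+\Lambda^2+\log\frac1\delta .
\]
If $\beta^2\Lambda^2R\le c$, then
\[
\|\gamma P^t-\pi\|_{\mathrm{TV}}\le\delta\qquad\text{for all }t\ge CR/\beta^2 .
\]
If instead the initial law has density at most $M\le e^{cd/\kappa}$ with respect to $\pi$, the same holds with $R=1+\log((1+\Lambda)M/\delta)$. Both statements also hold for pCN run on $\pi\otimes\gamma$.
\end{theorem}

The proof is in Appendix~\ref{app:mix}. For fixed $\delta$ and the largest admissible stepsize, the number of steps from the prior is $O((1+\kappa n^2/d)^3)$. This is $O(n^3)$ at the smallest admissible width and decreases as the network widens. From a warm start the bound is $O(1+\kappa n^2/d)$, up to logarithms.

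Once $d\ge C\kappa n^2(1+\log(1/\delta))$, the upper restriction on $\beta$ disappears and $C\beta^{-2}(1+\log(1/\delta))$ steps suffice. This case answers, for pCN, the question on mixing raised by \citet{PFP}.

\section{Marginal-conditional decomposition}\label{sec:decomp}

\citet{PFP} split the posterior into the conditional law of the readout and the marginal law of the other weights. We continue this decomposition through all the layers. Each conditional law is then an exchangeable system of $d$ neurons that interact through their features. The next theorem treats such systems in general. We write $\nabla_j$ for the gradient in the $j$th block of variables.

\begin{theorem}\label{thm:layer}
There are universal constants $\theta_0,C>0$ with the following property. Let $h:\R^p\to\R^n$ be smooth and $1$-Lipschitz. Let $U:(\R^n)^d\to\R$ be smooth and symmetric in its $d$ arguments, with
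\[
|\nabla U|\le\theta\sqrt d,\qquad\|\nabla^2U\|\le\theta,\qquad0<\theta\le\theta_0 .
\]
Let $\mu(dw)\propto e^{U(h(w_1),\dots,h(w_d))}\gamma(dw)$. Suppose that $f=f_j+g_j$ for each $j\le d$, where $f_j,g_j\in L^2(\mu)$ and $g_j$ is locally Lipschitz in $w_j$. Then
\begin{equation}\label{eq:layer}
\sd_\mu(f)\le(1+C\theta)\Big[\Big(\sum_j\|f_j\|_2^2\Big)^{1/2}+\Big(\sum_j\|\nabla_jg_j\|_2^2\Big)^{1/2}\Big].
\end{equation}
\end{theorem}

The choice $f_j=0$ gives a Poincar\'e inequality. The choice $g_j=\E[f\mid(w_k)_{k\ne j}]$ shows that the Gibbs sampler updating one neuron at a time has spectral gap at least $(1-C\theta)/d$. The mixed form is what handles kinks in a deep network, because the rough dependence on neuron $j$ can be placed in $f_j$, which is never differentiated.

The proof, in Appendix~\ref{app:layer}, starts from the integrated Bochner argument of \citet{Helffer} and \citet{Ledoux}, which \citet{GLWZ} applied to mean-field systems. That argument assumes a uniform Poincar\'e inequality for each particle given the others. Our hypotheses bound the force on a neuron only on average over the neurons, and we use exchangeability to pass from the average to each individual. The absorption of an error term by entropy duality and a logarithmic Sobolev inequality is a known device; see \citet{AidaShigekawa} and, for BNNs, \citet{TJB}.

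The second result says that the hypotheses on $U$ survive the integration of a layer.

\begin{theorem}\label{thm:step}
Let $F=F_l$, where $\psi=\psi_l$ satisfies (A1) and has bounded derivatives of all positive orders. Let $U:\R^{n\times(d+1)}\to(-\infty,0]$ be smooth and symmetric in the first $d$ columns, with $|\nabla U|\le A$ and $\|\nabla^2U\|\le A$. Define
\[
V(\Psi)=\log\int e^{U(F(\Psi,W))}\gamma(dW),\qquad
\mu(dW\mid\Psi)=e^{U(F(\Psi,W))-V(\Psi)}\gamma(dW).
\]
Suppose that $\|\Psi\|\le C_0\sqrt\kappa$ and $A\kappa/d\le c$, where constants may also depend on $C_0$. Then the following hold under $\mu(\cdot\mid\Psi)$.
\begin{itemize}
\item[(i)] $\sd(f)\le(1+CA\kappa/d)\|\nabla f\|_2$ for every locally Lipschitz $f\in L^2$.
\item[(ii)] If $|\Gamma|=1$, then $\dot u=\partial_tU(F(\Psi+t\Gamma,W))|_{t=0}$ satisfies $\sd(\dot u)\le CA\sqrt{\kappa/d}$. Moreover $|\nabla V(\Psi)|\le CA$.
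\item[(iii)] If $|\psi''|\le B$, then $\|\nabla^2V(\Psi)\|\le CA$. If instead every row of $\Psi$ has norm at least $1/(2B)$, then $\|\nabla^2V(\Psi)\|\le CA\sqrt\kappa$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:step}.

\section{Examples}\label{sec:examples}

\subsection{The required width}

\emph{Arbitrary data.} Since $\|K_l\|\le\tr K_l\le Cn$, under (S) the theorems apply whenever $d\ge Cn^2$. This includes deep GELU networks with biases.

\emph{One hidden layer.} Here $\kappa=\max\{1,\|X\|^2\}$, and $d\ge C\kappa n$ suffices for every Lipschitz activation, including ReLU.

\emph{Deep centred networks.} Let $b_l=0$ for $l<L$, and suppose that $\E\psi_l(z)=0$ for $z\sim\mathcal N(0,K_{l-1})$ and $l<L$. Then $K_l$ is the covariance matrix of $\psi_l(z)$, and the Gaussian Poincar\'e inequality gives $\|K_l\|\le B^2\|K_{l-1}\|$. Hence $\kappa\le C\max\{1,\|X\|^2\}$.

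This applies to odd activations such as $\tanh$. It also applies when $|x_i|=1$ and $\psi_l$ has mean zero and variance one under $\gamma$, the usual normalisation in the random matrix theory of deep networks \citep{FanWang}. In that case (N) holds, so centred ReLU and SELU are allowed.

If the $x_i$ are independent and uniform on the unit sphere, then $\|X\|^2\le C(1+n/m)$ with probability at least $1-2e^{-m}$ \citep[Theorem~4.6.1]{Vershynin}. For $n=O(m)$, the last two classes of networks therefore need only $d\ge Cn$.

\subsection{The posterior can be far from the prior}

Take $L=m=1$, $\psi_1(t)=t$, $b_1=0$, $x_i=n^{-1/2}$, $y_i=1$ and $\sigma=1$, so that $\kappa=1$. With $q=|W|^2/d$, formula \eqref{eq:gauss} gives
\[
\ell=-\frac n{2(1+q)}-\frac12\log(1+q).
\]
Let $d=\alpha n$ with $\alpha$ fixed and arbitrarily large, and let $n\to\infty$. Under the prior, $q\to1$. Under $\pi$, Laplace's method shows that $q$ converges to the minimiser of $\alpha(q-\log q)+(1+q)^{-1}$. This function is strictly convex with derivative $-1/4$ at $q=1$, so its minimiser exceeds one. Thus $\|\pi-\gamma\|_{\mathrm{TV}}\to1$ within the range of our theorems.

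\subsection{Slow mixing at width $\kappa n$}

\begin{theorem}\label{thm:lower}
Fix $L\ge1$. There are smooth activations $\psi_1,\dots,\psi_L$ with the following property. For every $n$ and every $\kappa\in[1,n]$ there is a Gaussian regression problem with $\sigma=0.1$ that has this value of $\kappa$ and satisfies (A1), (A2) and (S) with $B=100$, and for which
\[
\|\gamma P^t-\pi\|_{\mathrm{TV}}\ge1-C(t+1)\,n^2e^{-n/(2\kappa)}
\]
for all $d\le\kappa n$, all $\beta\in(0,1]$ and all $t\ge0$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The mixing time is superpolynomial whenever $\kappa=o(n/\log n)$. Throughout that range, the width condition of Theorem~\ref{thm:mix} under (S) is therefore optimal up to a constant factor. This is a worst-case statement, and a particular dataset may be easy at smaller widths.

In the example, a single neuron gains of order $n^2/d$ in log-likelihood by taking a value whose prior cost is of order $n/\kappa$. \citet{Rubin} use similar comparisons heuristically to predict when neurons specialise.

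\section{Discussion}\label{sec:discussion}

Two widths appear in the analysis. At $d\asymp\kappa n$ the interaction between neurons becomes weak, and the posterior acquires nearly the Poincar\'e constant of the prior. At $d\asymp\kappa n^2$ the log-likelihood has a bounded Lipschitz constant on the relevant set, and steps of constant size are guaranteed to work. Between the two the posterior can be far from the prior, yet pCN with a polynomially small stepsize samples it efficiently.

\subsection{Future work}

Our constants depend on the depth and on the noise level, and we have not optimised them. Nor do we expect the cubic exponent for a start from the prior to be sharp. A logarithmic Sobolev inequality at width $C\kappa n$ should lower it, and would extend the stronger type of inequality obtained by \citet{TJB} at larger widths. We have not analysed the Langevin variant of pCN.

Biases, and uncentred activations below the last hidden layer, typically create an eigenvalue of order $n$. Our theorem for smooth activations then requires quadratic width. It remains open whether this single eigenvalue can be discarded for normalised inputs.

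\appendix

\section{Proofs and derivations}\label{app:proofs}

We prove the results of Section~\ref{sec:decomp} first, since the main theorems depend on them. Facts (F1)--(F5) are stated in Appendix~\ref{app:facts}.

\subsection{Proof of Theorem~\ref{thm:layer}}\label{app:layer}

Unlabelled expectations are under $\mu$, and we assume $\theta\le1/8$. Put
\[
H(w)=U(h(w_1),\dots,h(w_d)),\qquad G_j(w)=|\nabla_jU|(h(w_1),\dots,h(w_d)).
\]
Then $|\nabla_jH|\le G_j$, each $G_j$ is $\theta$-Lipschitz, and $d^{-1}\sum_kG_k^2\le\theta^2$.

\paragraph{Step 1: the force on one neuron.}
We claim that every compactly supported Lipschitz function $u$ satisfies
\begin{equation}\label{eq:hardy}
\E[G_j^2u^2]\le256\,\theta^2\,\E[u^2+|\nabla u|^2].
\end{equation}
Take $k\ne j$ and fix all blocks except $w_j$ and $w_k$. The function $Y=G_j-G_k$ is $2\theta$-Lipschitz. It changes sign when $w_j$ and $w_k$ are exchanged, so its Gaussian mean in these two blocks is zero. By (F1), $\E_\gamma e^{Y^2/(16\theta^2)}\le\sqrt2$, and therefore
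\[
\E_\gamma[Y^2v^2]\le16\theta^2\,\E_\gamma\big[v^2+2|\nabla_jv|^2+2|\nabla_kv|^2\big].
\]
Take $v=ue^{H/2}$, for which $|\nabla_jv|^2\le e^H(2|\nabla_ju|^2+\frac12G_j^2u^2)$, and integrate over the other blocks. Since $G_j^2\le2G_k^2+2Y^2$, we obtain
\[
\E[G_j^2u^2]\le2\E[G_k^2u^2]+32\theta^2\,\E\big[u^2+4|\nabla u|^2+G_j^2u^2+G_k^2u^2\big].
\]
This is also true, trivially, for $k=j$. Averaging over $k$ gives
\[
(1-32\theta^2)\,\E[G_j^2u^2]\le(34\theta^2+32\theta^4)\,\E u^2+128\theta^2\,\E|\nabla u|^2,
\]
which implies \eqref{eq:hardy}.

\paragraph{Step 2: Bochner's identity.}
For $u\in C_c^\infty$ let
\[
\cL_ju=\tr\nabla^2_{jj}u-(w_j-\nabla_jH)\cdot\nabla_ju,\qquad\cL=\sum_j\cL_j .
\]
Integration by parts gives $\E[v\cL_ju]=-\E[\nabla_jv\cdot\nabla_ju]$. Using this twice, and commuting $\nabla_j$ with $\cL_k$, we find
\begin{equation}\label{eq:bochner}
\E[\cL_ju\,\cL_ku]=\E|\nabla^2_{jk}u|^2+1_{j=k}\,\E|\nabla_ju|^2-R_{jk},\qquad
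R_{jk}=\E[\nabla_ju^\top\nabla^2_{jk}H\,\nabla_ku].
\end{equation}
Define $S,D\ge0$ by
\[
S^2=\E|\nabla u|^2+\E|\nabla^2u|^2,\qquad D^2=\sum_j\E(\cL_ju)^2 .
\]

For $j\ne k$ we have $R_{jk}=\E[e_j^\top\nabla^2_{jk}U\,e_k]$, where $e_j=h'(w_j)\nabla_ju$ and $|e_j|\le|\nabla_ju|$. With its diagonal blocks removed, $\nabla^2U$ has norm at most $2\theta$. Hence
\begin{equation}\label{eq:off}
\Big|\sum_{j\ne k}R_{jk}\Big|\le2\theta S^2 .
\end{equation}

The term $R_{jj}$ contains second derivatives of $h$. We remove them by integrating by parts with $v=\nabla_jH\cdot\nabla_ju$:
\[
R_{jj}=-\E[(\nabla_jH\cdot\nabla_ju)\,\cL_ju]-\E[\nabla_ju^\top\nabla^2_{jj}u\,\nabla_jH].
\]
Therefore
\[
|R_{jj}|\le\big(\|\cL_ju\|_2+\|\nabla_{jj}^2u\|_2\big)\,\|G_j\nabla_ju\|_2 .
\]
Apply \eqref{eq:hardy} to $|\nabla_ju|$ and sum over $j$. This gives $\sum_j\|G_j\nabla_ju\|_2^2\le256\theta^2S^2$, so that
\[
\sum_j|R_{jj}|\le16\theta S(D+S).
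\]
By \eqref{eq:bochner} with $j=k$, we have $D^2-S^2\le16\theta S(D+S)$. Thus $D\le(1+16\theta)S$ and $\sum_j|R_{jj}|\le64\theta S^2$. Now sum \eqref{eq:bochner} over all $j,k$ and use \eqref{eq:off}, to get $\E(\cL u)^2\ge(1-66\theta)S^2$. For small $\theta_0$ we conclude that
\begin{equation}\label{eq:DS}
\max\{D,S\}\le(1+C\theta)\|\cL u\|_2 .
\end{equation}

\paragraph{Step 3: duality.}
We may assume that the right side of \eqref{eq:layer} is finite. Then
\[
\E[f\cL u]=\sum_j\E[f_j\cL_ju]-\sum_j\E[\nabla_jg_j\cdot\nabla_ju]
\le D\Big(\sum_j\|f_j\|_2^2\Big)^{1/2}+S\Big(\sum_j\|\nabla_jg_j\|_2^2\Big)^{1/2}.
\]
By (F4), the functions $\cL u$ are dense among the centred functions of $L^2(\mu)$. Together with \eqref{eq:DS}, this proves \eqref{eq:layer}. \qed

\subsection{Proof of Theorem~\ref{thm:step}}\label{app:step}

Let $w_1,\dots,w_d$ be the columns of $W$, and put $z_k=\Psi w_k$. The indices $j,k$ run over $1,\dots,d$. In this proof $\Psi_i$ and $\Gamma_i$ denote rows.

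\paragraph{Part (i).}
Put $\lambda=\max\{1,BC_0\}\sqrt\kappa$. Apply Theorem~\ref{thm:layer} with $h(w)=\psi(\Psi w)/\lambda$ and the potential
\[
(h_1,\dots,h_d)\mapsto U\big(\lambda d^{-1/2}(h_1,\dots,h_d),\,b_l\one\big).
\]
Its hypotheses hold with $\theta=A\lambda^2/d$. This proves (i), and \eqref{eq:layer} is available in the rest of the proof.

\paragraph{Moments.}
Let $r_k\in\R^n$ be the gradient of $U$ in its $k$th column, evaluated at $F(\Psi,W)$. Then $\sum_k|r_k|^2\le A^2$, and $r_k$ is a $CA\sqrt{\kappa/d}$-Lipschitz function of $W$. Exchangeability, (i) and (F2) give
\begin{equation}\label{eq:rk}
\|r_k\|_2\le A/\sqrt d,\qquad\|r_k\|_4\le CA\sqrt{\kappa/d}.
\end{equation}
Write $u=U(F(\Psi,W))$. Then $\nabla_ku=d^{-1/2}\Psi^\top(\psi'(z_k)\circ r_k)$, so $\|\nabla_ku\|_2\le C$. Integration by parts gives $\E w_k=\E\nabla_ku$. By (F2), and then Minkowski's inequality, every vector $v$ and matrix $\Gamma$ satisfy
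\begin{equation}\label{eq:wk}
\|v\cdot w_k\|_8\le C|v|,\qquad\|\Gamma w_k\|_8\le C|\Gamma| .
\end{equation}

\paragraph{Part (ii).}
Let $|\Gamma|=1$ and $e_k=\psi'(z_k)\circ\Gamma w_k$. Then $\|e_k\|_4\le C$ and
\[
\dot u=d^{-1/2}\sum_kr_k\cdot e_k .
\]
The derivative of $V$ in the direction $\Gamma$ is $\E\dot u$, and $|\E\dot u|\le CA$ by the first bound in \eqref{eq:rk}.

To bound the variance, apply \eqref{eq:layer} with $f_k=d^{-1/2}r_k\cdot e_k$ and $g_k=\dot u-f_k$. By \eqref{eq:rk},
\[
\sum_k\|f_k\|_2^2\le d^{-1}\sum_k\|r_k\|_4^2\|e_k\|_4^2\le CA^2\kappa/d .
\]
For $j\ne k$ the vector $e_j$ does not depend on $w_k$. Hence
\[
\nabla_kg_k=d^{-1}\Psi^\top\diag(\psi'(z_k))\sum_{j\ne k}\nabla^2_{kj}U\,e_j .
\]
The off-diagonal part of $\nabla^2U$ has norm at most $2A$, so
\[
\sum_k\|\nabla_kg_k\|_2^2\le C\kappa d^{-2}A^2\sum_j\|e_j\|_2^2\le CA^2\kappa/d .
\]
This proves (ii). No bound on $\psi''$ has been used so far.

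\paragraph{Part (iii).}
The second derivative of $V$ in the direction $\Gamma$ is
\[
\Var(\dot u)+d^{-1}\sum_{j,k}\E[e_j^\top\nabla^2_{jk}U\,e_k]+T,
\]
where
\[
T=d^{-1/2}\sum_{i,k}\E[\psi''(z_{ik})Y_{ik}],\qquad Y_{ik}=r_{ik}(\Gamma_i\cdot w_k)^2 .
\]
The first two terms are at most $CA$ in absolute value. If $|\psi''|\le B$, then
\[
|T|\le Bd^{-1/2}\sum_k\|r_k\|_2\|\Gamma w_k\|_4^2\le CA .
\]

Suppose instead that $|\Psi_i|\ge1/(2B)$ for all $i$, and put $v_i=\Psi_i/|\Psi_i|^2$. Then $|v_i|\le2B$ and $\psi''(z_{ik})=v_i\cdot\nabla_k\psi'(z_{ik})$. Integration by parts gives
\[
\E[\psi''(z_{ik})Y_{ik}]=\E\Big[\psi'(z_{ik})\Big(Y_{ik}\,v_i\cdot(w_k-\nabla_ku)-v_i\cdot\nabla_kY_{ik}\Big)\Big].
\]
By \eqref{eq:rk}, \eqref{eq:wk} and the Lipschitz bound on $r_k$, both $\|Y_{ik}\|_2$ and $\|\nabla_kY_{ik}\|_1$ are at most $CA\sqrt{\kappa/d}\,|\Gamma_i|^2$. Also $\|v_i\cdot(w_k-\nabla_ku)\|_2\le C$. Summing over $i$ and $k$ gives $|T|\le CA\sqrt\kappa$. \qed

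\subsection{Proof of Theorem~\ref{thm:PI}}\label{app:PI}

Since $d/\kappa\ge n/\eps_0$, factors $C$ and $e^{Cn}$ can be absorbed into $e^{-cd/\kappa}$ by decreasing $c$ and $\eps_0$. We do so without comment.

The first lemma treats the readout. The Brascamp--Lieb inequality is used for the same purpose by \citet{TJB}.

\begin{lemma}\label{lem:top}
For every $\Psi$,
\[
-C(n+|\Psi|^2)\le U_L(\Psi)\le0,\qquad|\nabla U_L(\Psi)|\le Cn,\qquad\|\nabla^2U_L(\Psi)\|\le Cn .
\]
Moreover, under $\nu(da\mid\Psi)\propto e^{-\Phi(\Psi a)}\gamma(da)$ we have $\Var(\nabla\Phi(\Psi a)\cdot\Gamma a)\le Cn|\Gamma|^2$.
\end{lemma}

\begin{proof}
The bounds on $U_L$ follow from $\Phi\ge0$ and from Jensen's inequality, because $\E_\gamma\Phi(\Psi a)\le\Phi(0)+B|\Psi|^2/2$.

Now work under $\nu$. Let $r=\nabla\Phi(\Psi a)$ and $J=\nabla^2\Phi(\Psi a)$, and let $\Pi$ be the orthogonal projection onto the row space of $\Psi$. Integration by parts gives $\E[\Pi a\cdot(a+\Psi^\top r)]=\tr\Pi\le n$. Convexity gives $r\cdot\Psi a\ge\Phi(\Psi a)-\Phi(0)$. Hence
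\[
\E|\Pi a|^2+\E\Phi(\Psi a)\le n+\Phi(0)\le Cn .
\]
From $\Phi_i\ge0$ and $\Phi_i''\le B$ we get $|r|^2\le2B\Phi(\Psi a)$, so $\E|r|^2\le Cn$. We also have $\E a=\E\Pi a$, and $\Cov(a)\preceq I$ by (F3). Thus $\E|\Gamma a|^2\le Cn$ whenever $|\Gamma|=1$.

The first two derivatives of $U_L$ in such a direction $\Gamma$ are
\[
-\E[r\cdot\Gamma a]\qquad\text{and}\qquad-\E[(\Gamma a)^\top J\,\Gamma a]+\Var(r\cdot\Gamma a).
\]
Only the variance remains to be bounded. The gradient of $r\cdot\Gamma a$ in $a$ is $\Gamma^\top r+\Psi^\top J\Gamma a$, and
\[
J^{1/2}\Psi(I+\Psi^\top J\Psi)^{-1}\Psi^\top J^{1/2}\preceq I .
\]
So (F3) bounds the variance by $2\E|\Gamma^\top r|^2+2B\,\E|\Gamma a|^2\le Cn$.
\end{proof}

Next we define the set on which the estimates hold. Let $\rn(\Psi)\in\R^n$ be the vector of row norms of $\Psi$, and let $s_l$ have entries $\sqrt{(K_l)_{ii}}\le C$. For $0\le l<L$ put
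\[
\Delta_l(\Psi)=|\rn(\Psi)-s_l|+(\|\Psi\|-R_l\sqrt\kappa)_+ ,
\]
where $R_0=1$ and the constants $R_l$ are chosen below. Each $\Delta_l$ is $2$-Lipschitz, and $\Delta_0(X)=0$. With $\eta=1/(4B)$, define
\begin{align*}
\Omega&=\{W:\ \Delta_l(\Psi_l)<\eta\ \text{ for }1\le l<L,\ \ \|W_l\|<5\sqrt d\ \text{ for }2\le l\le L\},\\
\Omega_*&=\{W:\ \Delta_l(\Psi_l)\le\eta/2\ \text{ for }1\le l<L,\ \ \|W_l\|\le4\sqrt d\ \text{ for }2\le l\le L\}.
\end{align*}
For $L=1$ both sets are the whole space.

\begin{lemma}\label{lem:good}
The constants $R_l$ can be chosen so that the following hold when $\eps\le\eps_0$.
\begin{itemize}
\item[(a)] $Z\ge e^{-Cn}$, and both $\gamma(\Omega_*^c)$ and $\pi(\Omega_*^c)$ are at most $e^{-cd/\kappa}$.
\item[(b)] On $\Omega$, each $\Psi_l$ is a $C\sqrt{\kappa/d}$-Lipschitz function of $W$.
\item[(c)] There is a smooth function $\zeta$ with values in $[0,1]$, equal to one on $\Omega_*$, supported in $\Omega$, and with $|\nabla\zeta|\le4$.
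\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $1\le l<L$, suppose that $\Delta_{l-1}(\Psi)\le1$, and put $F=F_l(\Psi,W_l)$ with $W_l\sim\gamma$. Then $F$ is $C\sqrt{\kappa/d}$-Lipschitz in $W_l$. For a standard Gaussian variable $g$, the functions
\[
\bar\psi(s)=\E\psi_l(sg),\qquad q(s)=\big(b_l^2+\E\psi_l(sg)^2\big)^{1/2}
\]
are $B$-Lipschitz. We apply them to vectors entrywise, so that $q(s_{l-1})=s_l$.

We first bound $\|F\|$. The matrix $K_l$ dominates both $\bar\psi(s_{l-1})\bar\psi(s_{l-1})^\top$ and $b_l^2\one\one^\top$. Hence $|\bar\psi(\rn\Psi)|\le\sqrt\kappa+B$ and $b_l^2n\le\kappa$, which gives $\|\E F\|\le C\sqrt\kappa$. For unit vectors $u$ and $v$, the variable $u^\top(F-\E F)v$ is centred and $C\sqrt{\kappa/d}$-Lipschitz. The norm $\|F-\E F\|$ is at most twice the maximum of these variables over $1/4$-nets, which contain at most $9^{n+d+1}$ pairs. By (F1) and $n\le d$, its expectation is at most $C\sqrt\kappa$. Choose $R_l$ so that $\E\|F\|\le R_l\sqrt\kappa$. The Gaussian Poincar\'e inequality then gives
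\[
\E(\|F\|-R_l\sqrt\kappa)_+\le C\sqrt{\kappa/d}.
\]

Let $N_i$ be the norm of the $i$th row of $F$, and let $q_i$ be the $i$th entry of $q(\rn\Psi)$. Then $\E N_i^2=q_i^2$, so
\[
\E(N_i-q_i)^2=2q_i(q_i-\E N_i)\le2\Var(N_i)\le C\kappa/d .
\]
Together these bounds give
\[
\E\Delta_l(F)\le B\Delta_{l-1}(\Psi)+C\sqrt{\kappa n/d}.
\]
Put $\eta_l=\eta(4B)^{l-L}$, which is at most $\eta/4$ for $l<L$. If $\Delta_{l-1}(\Psi)\le\eta_{l-1}$ and $\eps_0$ is small, then $\E\Delta_l(F)\le\eta_l/2$. By (F1), $\Delta_l(F)\le\eta_l$ except with probability $e^{-cd/\kappa}$. Also by (F1), $\|W_l\|\le4\sqrt d$ for $l\ge2$, except with probability $e^{-cd}$. Induction on $l$ proves the bound on $\gamma(\Omega_*^c)$.

By (A1), $\E_\gamma|\Psi_l|^2\le C(n+\E_\gamma|\Psi_{l-1}|^2)$, so $\E_\gamma|\Psi_L|^2\le Cn$. Lemma~\ref{lem:top} and Jensen's inequality give $Z\ge e^{-Cn}$. Since $\ell\le0$, we have $\pi\le e^{Cn}\gamma$, which completes (a).

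(b) Let $W\in\Omega$, and let $W'$ satisfy $\|W'_l\|\le5\sqrt d$ for $l\ge2$. Then
\[
|\Psi_l-\Psi'_l|\le Bd^{-1/2}\big(\|\Psi_{l-1}\|\,|W_l-W_l'|+|\Psi_{l-1}-\Psi'_{l-1}|\,\|W'_l\|\big).
\]
Since $\Psi_0=\Psi_0'$, induction gives $|\Psi_l-\Psi_l'|\le C\sqrt{\kappa/d}\,|W-W'|$.

(c) By the last estimate, $\Omega$ contains every point at distance less than one from $\Omega_*$. Take the piecewise linear function of the distance to $\Omega_*$ that falls from one to zero between $1/4$ and $1/2$, and mollify it at radius $1/8$.
\end{proof}

We now prove the theorem. We may assume that the activations have bounded derivatives of all positive orders. Indeed, mollified activations converge uniformly and their NNGP kernels converge, so the assumptions eventually hold with $2B$ in place of $B$. The likelihoods converge pointwise and are bounded by one, so the conclusions pass to the limit. By mollification we may also assume that $f$ is smooth.

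\paragraph{Step 1: integrating out the layers.}
For $1\le l<L$, apply (F5) to $\min\{\Delta_l,1\}$. Average the result over permutations of the first $d$ columns, and compose it with a fixed smooth step function. This gives a symmetric smooth function $\chi_l$ with values in $[0,1]$ and with $|\nabla\chi_l|+\|\nabla^2\chi_l\|\le C$. It equals one on $\{\Delta_l\le\eta\}$ and has compact support in $\{\Delta_l<2\eta\}$. On this support, $\|\Psi\|\le C\sqrt\kappa$ and $|\Psi|^2\le Cn$. Under (N), every row also has norm at least $1/(2B)$ there.

Starting from $U_L$, define for $l=L,\dots,1$
\[
V_{l-1}(\Psi)=\log\int e^{U_l(F_l(\Psi,W_l))}\gamma(dW_l),\qquad
\mu_l(dW_l\mid\Psi)=e^{U_l(F_l(\Psi,W_l))-V_{l-1}(\Psi)}\gamma(dW_l),
\]
and put $U_{l-1}=\chi_{l-1}V_{l-1}$ when $l\ge2$. Each $U_l$ is nonpositive and symmetric in its first $d$ columns. It is smooth because all derivatives of the integrands grow at most polynomially.

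We have $V_l\ge-Cn$ on the support of $\chi_l$. For $l=L-1$ this follows from Jensen's inequality and Lemma~\ref{lem:top}. For smaller $l$ it follows from $V_l\ge\inf U_{l+1}$. Lemma~\ref{lem:top}, Theorem~\ref{thm:step} and the product rule now give, by downward induction,
\begin{equation}\label{eq:Al}
|\nabla U_l|\le A_l,\qquad\|\nabla^2U_l\|\le A_l,\qquad A_l=Cn\,\omega^{L-l}.
\end{equation}
Theorem~\ref{thm:step} applies at each stage because $A_l\kappa/d\le C\eps$.

Define the probability measure
\[
\tilde\pi(dW)=\prod_{l=1}^L\mu_l(dW_l\mid\Psi_{l-1}).
\]
On $\Omega$ all the cutoffs equal one, and the density of $\tilde\pi$ with respect to $\gamma$ telescopes to $e^{\ell(W)-V_0(X)}$. So $\tilde\pi$ is a constant multiple of $\pi$ on $\Omega$.

\paragraph{Step 2: joining the layers.}
This step iterates the two-scale argument of \citet{GOVW}. Work under $\tilde\pi$, and put
\[
g=\zeta f,\qquad g_l=\E[g\mid W_1,\dots,W_l],\qquad v_l=\big(\E\Var(g_l\mid W_{<l})\big)^{1/2}.
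\]
Then $\Var(g)=\sum_lv_l^2$. Call $W_{<l}$ \emph{good} if it satisfies those constraints of $\Omega$ that involve only the first $l-1$ layers. If it is not good, then $g_l(W_{<l},\cdot)$ vanishes identically. If it is good, Theorem~\ref{thm:step} applies to $\mu_l(\cdot\mid\Psi_{l-1})$. Part (i) of that theorem gives
\begin{equation}\label{eq:vl}
v_l\le(1+C\eps)\|\nabla_{W_l}g_l\|_2 .
\end{equation}

Let $\partial$ be the derivative along a unit direction in the variables $W_{<l}$. Then
\[
\partial g_{l-1}=\E[\partial g_l\mid W_{<l}]+\Cov\big(g_l,\ \partial[U_l(\Psi_l)]\mid W_{<l}\big).
\]
At a good point, the recursion in the proof of Lemma~\ref{lem:good}(b) gives $|\partial\Psi_{l-1}|\le C\sqrt{\kappa/d}$. By Theorem~\ref{thm:step}(ii) and \eqref{eq:Al}, the conditional standard deviation of $\partial[U_l(\Psi_l)]$ is then at most $CA_l\kappa/d\le C\eps$. At other points the covariance is zero. Hence, for $j<l$,
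\[
\|\nabla_{W_j}g_{l-1}\|_2\le\|\nabla_{W_j}g_l\|_2+C\eps v_l .
\]
Iterating this and using \eqref{eq:vl}, we obtain
\[
v_j\le(1+C\eps)\|\nabla_{W_j}g\|_2+C\eps\sum_{l>j}v_l .
\]
Take Euclidean norms in $j$ and absorb the last term. The result is
\begin{equation}\label{eq:tilde}
\sd_{\tilde\pi}(g)\le(1+C\eps)\|\nabla g\|_{L^2(\tilde\pi)} .
\end{equation}

\paragraph{Step 3: returning to $\pi$.}
Let $\bar g=\E_{\tilde\pi}g$, so that $|\bar g|\le\|f\|_\infty$. Restrict the integral on the left of \eqref{eq:tilde} to $\Omega_*$, where $g=f$. Both sides are then integrals over subsets of $\Omega$, so we may replace $\tilde\pi$ by $\pi$:
\[
\|(f-\bar g)1_{\Omega_*}\|_{L^2(\pi)}\le(1+C\eps)\|\nabla g\|_{L^2(\pi)} .
\]
Since $|\nabla g|\le|\nabla f|+4\|f\|_\infty1_{\Omega_*^c}$, it follows that
\[
\sd_\pi(f)\le(1+C\eps)\|\nabla f\|_{L^2(\pi)}+C\pi(\Omega_*^c)^{1/2}\|f\|_\infty .
\]
Lemma~\ref{lem:good}(a) gives \eqref{eq:PI}. When $L=1$, the set $\Omega_*^c$ is empty.

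For $\pi\otimes\gamma$, decompose the variance by conditioning on $W$. Apply \eqref{eq:PI} to the conditional mean, and the Gaussian Poincar\'e inequality to the conditional variance.

For the posterior of $(W,a)$, repeat Steps 2 and 3 with $a$ as layer $L+1$, drawn from $\nu(\cdot\mid\Psi_L)$. By (F3) this law has Poincar\'e constant at most one. By Lemma~\ref{lem:top}, at good points the conditional standard deviation of $\partial[\Phi(\Psi_La)]$ is at most $C\sqrt{n\kappa/d}\le C\sqrt\eps$. The argument therefore goes through with $\sqrt\eps$ in place of $\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:mix}}\label{app:mix}

Inequality \eqref{eq:PI} is a weak Poincar\'e inequality in the sense of \citet{RW}. We convert it into one for the chain; see \citet{ALPW22} for the use of such inequalities in MCMC.

Let $\rho=\sqrt{1-\beta^2}$, and let $Q(x,\cdot)=\mathcal N(\rho x,\beta^2I)$ have density $q(x,\cdot)$. The Dirichlet form of $P$ is
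\[
\cE(f)=\frac1{2Z}\iint(f(x)-f(x'))^2\min\{e^{\ell(x)},e^{\ell(x')}\}\,\gamma(dx)Q(x,dx').
\]

\begin{lemma}\label{lem:pcn}
Let $\hat\ell$ be $\lambda$-Lipschitz, let $\hat\pi\propto e^{\hat\ell}\gamma$, and let $\hat\cE$ be the Dirichlet form of pCN for $\hat\pi$. Suppose that $\sd_{\hat\pi}(f)\le C_0\|\nabla f\|_2+s\|f\|_\infty$ for all bounded Lipschitz $f$. If $\tau=\beta\lambda\le1/2$, then every bounded measurable $f$ satisfies
\[
\sd_{\hat\pi}(f)\le C\beta^{-1}\hat\cE(f)^{1/2}+\big(s+C\lambda e^{-1/(16\tau^2)}\big)\|f\|_\infty ,
\]
where $C$ depends only on $C_0$.
\end{lemma}

\begin{proof}
Let $\alpha(x,x')=\min\{1,e^{\hat\ell(x')-\hat\ell(x)}\}$ and $\bar\alpha(x)=\int\alpha(x,x')Q(x,dx')$. We first show that $\bar\alpha$ is rarely small.

A pair with law $\gamma(dx)Q(x,dx')$ can be written as
\[
x=\sqrt\rho\,z+\sqrt{1-\rho}\,\xi,\qquad x'=\sqrt\rho\,z+\sqrt{1-\rho}\,\xi',
\]
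with $z,\xi,\xi'$ independent standard Gaussian vectors. Note that $1-\rho\le\beta^2$. Given $z$, the variables $\hat\ell(x)$ and $\hat\ell(x')$ are independent and identically distributed. For $t\ge0$, (F1) and Jensen's inequality give
\[
\E\big[e^{(1+t)\hat\ell(x)-t\hat\ell(x')}\mid z\big]\le e^{\tau^2(1+t)^2}\,\E\big[e^{\hat\ell(x)}\mid z\big].
\]
Integrate over $z$ and take $1+t=1/(2\tau^2)$. By Markov's inequality, the event $\{\hat\ell(x)-\hat\ell(x')>1\}$ has probability at most $e^{1-1/(4\tau^2)}$ under $\hat\pi(dx)Q(x,dx')$. If $\bar\alpha(x)\le1/6$, this event has conditional probability at least $1-e/6>1/2$ given $x$. Hence
\begin{equation}\label{eq:sticky}
\hat\pi(\bar\alpha\le1/6)\le6e^{-1/(4\tau^2)} .
\end{equation}

Now smooth $f$ by one accepted step:
\[
g(x)=\frac{\int f(x')\alpha(x,x')Q(x,dx')}{\max\{\bar\alpha(x),1/6\}} .
\]
We have $|\nabla_x\log\alpha|\le\lambda\le1/\beta$ and $\nabla_x\log q=\rho(x'-\rho x)/\beta^2$. It follows that $|g|\le\|f\|_\infty$ and that $g$ is $C\|f\|_\infty/\beta$-Lipschitz. Put
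\[
\mathcal I(x)=\int(f(x')-f(x))^2\alpha(x,x')Q(x,dx'),
\]
so that $\E_{\hat\pi}\mathcal I=2\hat\cE(f)$.

On the open set $\{\bar\alpha>1/6\}$, $g(x)$ is the mean of $f$ under the probability measure $p_x=\alpha(x,\cdot)Q(x,\cdot)/\bar\alpha(x)$. There, both $(f(x)-g(x))^2$ and $\Var_{p_x}(f)$ are at most $6\mathcal I(x)$. For almost every such $x$ and every unit vector $v$,
\[
v\cdot\nabla g(x)=\Cov_{p_x}\big(f,\ v\cdot\nabla_x\log(\alpha q)\big).
\]
Since $p_x\le6Q(x,\cdot)$, the second argument has second moment at most $14/\beta^2$. So $|\nabla g|^2\le84\,\mathcal I/\beta^2$ almost everywhere on this set. Combining the two regions by means of \eqref{eq:sticky}, we get
\begin{align*}
\sd_{\hat\pi}(f)&\le\|f-g\|_2+C_0\|\nabla g\|_2+s\|f\|_\infty\\
&\le C\beta^{-1}\hat\cE(f)^{1/2}+\big(s+C\beta^{-1}e^{-1/(8\tau^2)}\big)\|f\|_\infty .
\end{align*}
Finally, $\beta^{-1}=\lambda/\tau$, and $\tau^{-1}e^{-1/(16\tau^2)}$ is bounded.
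\end{proof}

\paragraph{Step 1: a Lipschitz likelihood.}
By Lemmas~\ref{lem:top} and~\ref{lem:good}(b), $\ell$ is $\lambda$-Lipschitz on $\Omega$ with $\lambda=C\Lambda$. The function
\[
\hat\ell(x)=\min\Big\{0,\ \inf_{x'\in\Omega}\big(\ell(x')+\lambda|x-x'|\big)\Big\}
\]
is nonpositive and $\lambda$-Lipschitz, and it agrees with $\ell$ on $\Omega$. Its normalising constant satisfies $Z\pi(\Omega)\le\hat Z\le Z+\gamma(\Omega^c)$. By Lemma~\ref{lem:good}(a), $Z/2\le\hat Z\le2Z$ and $\hat\pi(\Omega_*^c)\le e^{-cd/\kappa}$. In particular, the densities of $\pi$ and $\hat\pi$ are within a factor of two on $\Omega$.

For bounded Lipschitz $f$ we therefore have
\begin{align*}
\sd_{\hat\pi}(f)&\le\sqrt2\,\sd_\pi(\zeta f)+2\hat\pi(\Omega_*^c)^{1/2}\|f\|_\infty,\\
\|\nabla(\zeta f)\|_{L^2(\pi)}&\le\sqrt2\,\|\nabla f\|_{L^2(\hat\pi)}+4\pi(\Omega_*^c)^{1/2}\|f\|_\infty .
\end{align*}
By Theorem~\ref{thm:PI}, $\hat\pi$ satisfies the hypothesis of Lemma~\ref{lem:pcn} with $s=e^{-cd/\kappa}$. The condition $\tau\le1/2$ follows from $\beta^2\Lambda^2R\le c$.

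To return to $\pi$, split the integrals according to whether the points lie in $\Omega$. Using reversibility for the second bound, we find
\[
\Var_\pi(f)\le2\Var_{\hat\pi}(f)+4\pi(\Omega^c)\|f\|_\infty^2,\qquad
\hat\cE(f)\le2\cE(f)+4\hat\pi(\Omega^c)\|f\|_\infty^2 .
\]
Hence there is a constant $c_1>0$ such that all bounded measurable $f$ satisfy
\begin{equation}\label{eq:chainPI}
\Var_\pi(f)\le C\beta^{-2}\cE(f)+s_1\|f\|_\infty^2,\qquad
s_1=C\beta^{-2}e^{-c_1d/\kappa}+C\Lambda^2e^{-c_1/(\beta^2\Lambda^2)} .
\end{equation}

\paragraph{Step 2: a warm start.}
The operator $P$ is positive semidefinite on $L^2(\pi)$ \citep{RS}. Indeed, $Q$ is positive semidefinite on $L^2(\gamma)$, and
\[
\min\{e^{\ell(x)},e^{\ell(x')}\}=\int_0^\infty1_{t<e^{\ell(x)}}1_{t<e^{\ell(x')}}\,dt,
\]
so the accepted moves form a positive semidefinite operator. The rejections add a nonnegative multiplication operator. It follows that $P^2\preceq P$, and so $\Var_\pi(Pf)\le\Var_\pi(f)-\cE(f)$.

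Let $f_0\le M$ be the initial density with respect to $\pi$. The density at time $t$ is $f_t=P^tf_0\le M$. By \eqref{eq:chainPI},
\[
\Var_\pi(f_{t+1})-s_1M^2\le(1-\beta^2/C)\big(\Var_\pi(f_t)-s_1M^2\big).
\]
Therefore
\begin{equation}\label{eq:decay}
\Var_\pi(f_t)\le M^2\big(e^{-\beta^2t/C}+s_1\big).
\end{equation}
Suppose that
\begin{equation}\label{eq:cond}
\log\frac{(1+\Lambda)M}\delta\le CR,\qquad\log\frac M{\beta\delta}\le\frac{c_1d}{4\kappa}.
\end{equation}
Choose the constant $c$ of the theorem small enough, and the constant in the lower bound on $t$ large enough. Then the right side of \eqref{eq:decay} is at most $\delta^2$, and the total variation distance is at most $\delta/2$. Under the warm-start hypotheses \eqref{eq:cond} holds, which proves that case.

\paragraph{Step 3: a start from the prior.}
Let $\bar\ell=\E_\gamma\hat\ell$. By (F1), $\hat Z\le e^{\bar\ell+\lambda^2/2}$. Also by (F1), with prior probability at least $1-\delta/4$,
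\[
\bar\ell-\hat\ell\le\lambda\sqrt{2\log(4/\delta)}\le\lambda^2/2+\log(4/\delta).
\]
Intersect this event with $\Omega$. The intersection has prior probability at least $1-\delta/2$, and on it
\[
\frac{d\gamma}{d\pi}=Ze^{-\hat\ell}\le2\hat Ze^{-\hat\ell}\le8e^{\lambda^2}/\delta .
\]
So $\gamma$ is within $\delta/2$ in total variation of a law whose density with respect to $\pi$ is at most $M=16e^{\lambda^2}/\delta$. This $M$ satisfies the first part of \eqref{eq:cond} with $R=1+\Lambda^2+\log(1/\delta)$. It satisfies the second part because $\Lambda^2\le\eps^2d/\kappa$ and $\beta,\delta\ge e^{-cd/\kappa}$. Step 2 completes the proof.

For the target $\pi\otimes\gamma$, regard $\ell$ and $\zeta$ as functions that do not depend on the additional coordinates. Every step above then applies unchanged. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\psi_1$ be smooth and nondecreasing, equal to zero on $(-\infty,1]$ and to one on $[2,\infty)$, with first and second derivatives bounded by $100$. Let $\psi_l(t)=t$ for $l\ge2$, and let all $b_l$ be zero. Take $m=1$, $x_i=s=\sqrt{\kappa/n}$ and $y_i=1$.

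Assumptions (A1), (A2) and (S) hold with $B=100$. We have $\|K_0\|=\kappa$. For $l\ge1$ and a standard Gaussian variable $g$,
\[
\|K_l\|=n\,\E\psi_1(sg)^2\le ne^{-n/(2\kappa)}\le\kappa .
\]
So the problem has the prescribed value of $\kappa$.

All rows of $\Psi_l$ are equal. Let $q_l$ be their squared norm. By \eqref{eq:gauss},
\[
\ell=-\frac n{2(\sigma^2+nq_L)}-\frac12\log\Big(1+\frac{nq_L}{\sigma^2}\Big).
\]
Let $E_0$ be the event that all entries of $W_1$ are at most $1/s$. On $E_0$ we have $q_L=0$ and $\ell=-50n$. Moreover $\gamma(E_0^c)\le de^{-n/(2\kappa)}$.

Let $E_1$ be the event that the first entry of $W_1$ is at least $2/s$ and that $q_l/q_{l-1}\in[1,2]$ for $2\le l\le L$. Given $q_1>0$, these ratios are independent with law $\chi^2_d/d$. Since $1/s\ge1$, integrating the Gaussian density over $[2/s,3/s]$ gives $\gamma(E_1)\ge ce^{-5n/\kappa}$. On $E_1$ we have $1/d\le q_L\le2^L$, and so $nq_L\ge1/\kappa$. Hence, on $E_1$,
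\[
\ell+50n\ge\frac{50n}{1+\sigma^2\kappa}-\frac12\log(Cn)\ge\frac{49n}\kappa-\frac12\log(Cn).
\]
It follows that
\[
\pi(E_0)\le\frac{\pi(E_0)}{\pi(E_1)}\le C\sqrt n\,e^{-44n/\kappa}.
\]

Since $\ell$ is constant on $E_0$, pCN accepts every proposal from $E_0$ to $E_0$. Couple it with the chain that has the same starting point and the same Gaussian increments but accepts every proposal. The second chain is stationary with law $\gamma$, and the two agree for as long as it stays in $E_0$. Thus
\[
\gamma P^t(E_0)\ge1-(t+1)\,d\,e^{-n/(2\kappa)} .
\]
Subtracting the bound on $\pi(E_0)$ and using $d\le\kappa n\le n^2$ proves the theorem. \qed

\section{Further mathematical foundations}\label{app:facts}

The following facts are standard. Their constants do not depend on the dimension.

\paragraph{(F1) Gaussian inequalities} \citep{BGL,Vershynin}.
The measure $\gamma$ satisfies $\Var(v)\le\E|\nabla v|^2$. Its logarithmic Sobolev inequality, combined with entropy duality, gives
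\[
\E[Yv^2]\le2\E|\nabla v|^2+\E[v^2]\log\E e^Y .
\]
If $Y$ is centred and $\lambda$-Lipschitz, then $\E e^{tY}\le e^{t^2\lambda^2/2}$ for all $t$. Consequently $\gamma(Y>r)\le e^{-r^2/(2\lambda^2)}$ for $r\ge0$, and $\E e^{Y^2/(4\lambda^2)}\le\sqrt2$. A standard Gaussian $p\times d$ matrix has expected operator norm at most $\sqrt p+\sqrt d$.

\paragraph{(F2) Moments} \citep[Section~4.4]{BGL}.
If a probability measure satisfies $\sd(f)\le2\|\nabla f\|_2$, then every $1$-Lipschitz function $f$ has $\|f-\E f\|_8$ bounded by a universal constant.

\paragraph{(F3) The Brascamp--Lieb inequality} \citep[Theorem~4.1]{BL}.
Under a probability density proportional to $e^{-G}$ with $\nabla^2G\succ0$,
\[
\Var(f)\le\E[\nabla f^\top(\nabla^2G)^{-1}\nabla f].
\]

\paragraph{(F4) The range of the generator} (see \citealp{CFM}).
Let $\mu\propto e^{-G}dx$ be a probability measure with $G$ smooth, and let $\cL u=\tr\nabla^2u-\nabla G\cdot\nabla u$. Then $\{\cL u:u\in C_c^\infty\}$ is dense among the centred functions of $L^2(\mu)$. No convexity is needed. Indeed, a function $f\in L^2(\mu)$ orthogonal to this set is smooth and solves $\cL f=0$, by elliptic regularity. Hence $\E|\nabla(\chi f)|^2=\E[f^2|\nabla\chi|^2]$ for every $\chi\in C_c^\infty$. Taking $\chi=1$ on larger and larger balls, with $\|\nabla\chi\|_\infty\to0$, shows that $f$ is constant.

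\paragraph{(F5) Lasry--Lions regularisation} \citep{LL}.
Let $f$ be a bounded $1$-Lipschitz function on a Euclidean space, and let $r>0$. There is a smooth function $\tilde f$ with $|\tilde f-f|\le r$, $|\nabla\tilde f|\le1$ and $\|\nabla^2\tilde f\|\le C/r$, where $C$ is universal. The cited construction gives a function with Lipschitz gradient, and mollification preserves the bounds on the derivatives.

\end{document}
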